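# AN EXACT REGULARITY CRITERION FOR VARIATIONAL PROBLEMS WITH CONSTRAINTS CONTAINING ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

A necessary and sufficient condition is established for the interior $C^{1,1}$ regularity of optimal solutions of minmax fractional variational problems whose principal part is the Dirichlet integral and whose constraint is $C(t)x-\psi(t)\in K$. Here $K$ is the unit ball of an arbitrary norm, or any closed convex set with interior points, $C$ and $\psi$ are of class $C^{1,1}$, and $C$ has full row rank. In two or more independent variables, the solutions have locally bounded second derivatives for all such data if and only if the small widths of the sets of normals to $K$ satisfy a locally uniform Dini condition. This determines the convex sets to which the $C^{1,1}$ theorem for the scalar obstacle problem extends. The criterion is made explicit for differentiable, planar, and semialgebraic convex bodies. For a bounded set defined by two constraints $[z^TR_jz]^{1/2}\le1$, it holds exactly when $R_1-R_2$ is semidefinite or nonsingular.

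2020 Mathematics Subject Classification: 49N60, 35J88, 49K35, 52A20, 90C32.

**1. Introduction.** In this paper, we determine the sets $K$ that guarantee locally bounded second derivatives for the optimal solutions of the following problem:

(P)
$$\text{Minimize }\max_{1\le i\le k}\frac{\int_\Omega\big[\frac12|\nabla x|^2+f_i(t,x)\big]dt}{\int_\Omega g_i(t,x)\,dt}\tag{1.1}$$
subject to
$$C(t)x(t)-\psi(t)\in K\ \text{ a.e. in }\Omega,\qquad x\in x^0+W_0^{1,2}(\Omega;\mathbb R^n),\tag{1.2}$$
where $\Omega\subset\mathbb R^d$ is bounded and open, $x^0\in W^{1,2}(\Omega;\mathbb R^n)$, and $K\subset\mathbb R^m$ is closed and convex with nonempty interior. The remaining data are called *admissible* if the following conditions hold.

(a) The entries of $\psi$ and of the $m\times n$ matrix $C$ belong to $W^{2,\infty}(\Omega)$, and there is $c_0>0$ with $|C(t)^Tp|\ge c_0|p|$ for all $t$ and $p$.

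(b) The functions $f_i$ and $-g_i$ are continuous on $\overline\Omega\times\mathbb R^n$ and convex in $x$, and their $x$-gradients $\nabla_2f_i$, $-\nabla_2g_i$ are Lipschitz in $(t,x)$. At every feasible $x$, the numerators in (1.1) are nonnegative and the denominators are positive.

Throughout, $|\cdot|$ is the Euclidean norm and $B(a,\rho)$ is a closed Euclidean ball. When $K$ is the unit ball of a norm, the constraint reads $\|C(t)x-\psi(t)\|\le1$. Several constraints are accommodated by taking for $K$ a product or an intersection. The simplest case of (P) is the vector-valued obstacle problem

(P1)
$$\text{Minimize }\int_\Omega|\nabla x|^2dt\quad\text{subject to }x-\psi\in K,\quad x\in x^0+W_0^{1,2}(\Omega;\mathbb R^m).\tag{1.3}$$

Single-integral problems containing arbitrary norms were studied by Chandra, Craven, and Husain [7] and, with minmax fractional objectives, by Zalmai [20]. The optimality conditions and dual problems of [20] are posed among piecewise smooth functions. They involve second derivatives of the solution and make no distinction between norms. This raises the question of which norms provide solutions with bounded second derivatives. For (P) with $d=1$, every norm does (Theorem 3.1). For $d\ge2$, the answer depends on the norm. We place the norms in the constraint only. Some restriction on the principal part is unavoidable, since smooth uniformly convex integrands can have singular vector-valued minimizers even without constraints [18].

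If $K$ is a half-line, (P1) is the classical obstacle problem, whose $C^{1,1}$ regularity goes back to Frehse [12]; see also [4]. For the general theory of vector-valued variational inequalities, see [13, 19]. Bounded second derivatives are known for the multiple membranes problem, where $K$ is a particular polyhedral cone [17], and near points of continuity of constraint maps into smooth targets [11]. The smoothness required of such targets is investigated in [16]. The corresponding question for a Euclidean norm in the objective function was raised in [2] and settled by Du, Tang, and Wang [10]. We know of no earlier condition on a general convex set that is both necessary and sufficient.

To state ours, let $N(z)=\{p:p\cdot(z'-z)\le0\text{ for all }z'\in K\}$ be the normal cone at $z\in K$. For $a\in K$ and $\rho\ge0$, put
$$Z(a,\rho)=\operatorname{conv}\{\pm p:\ p\in N(z),\ |p|\le1,\ z\in K\cap B(a,\rho)\}.\tag{1.4}$$
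The $i$th *Bernstein width* $b_i(Y)$ of a symmetric compact convex set $Y$ is the radius of the largest $i$-dimensional Euclidean ball centered at $0$ and contained in $Y$. Write $b_i(a,\rho)=b_i(Z(a,\rho))$. This number is nondecreasing in $\rho$ and nonincreasing in $i$. Define
$$I_i(a,\delta)=\int_{\{0<\rho<1:\ b_i(a,\rho)\le\delta\}}b_i(a,\rho)\,\frac{d\rho}{\rho},\tag{1.5}$$
and consider the following condition:

(W) For every bounded $S\subset K$ there is $\delta>0$ such that $\sup_{a\in S}I_i(a,\delta)<\infty$ for $i=1,\dots,m$.

Thus large widths, such as those of sharp edges and vertices, are unrestricted, while small widths must be summable over dyadic scales.

**THEOREM 1.1.** *Let $d\ge2$ and let $K\subset\mathbb R^m$ be closed and convex with nonempty interior. The following statements are equivalent:*

(i) *for all admissible data, every optimal solution of (P) belongs to $C^{1,1}_{\rm loc}(\Omega)$;*

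(ii) *for all $\psi\in W^{2,\infty}(\Omega;\mathbb R^m)$ and all $x^0$, every optimal solution of (P1) belongs to $C^{1,1}_{\rm loc}(\Omega)$;*

(iii) *$K$ satisfies (W).*

The necessity of (W) refers to data of class $C^{1,1}$, the class preserved by the scalar obstacle problem. We do not claim necessity when only smoother data are allowed.

Section 2 collects three auxiliary results, and Section 3 derives optimality conditions with locally bounded multipliers. The sufficiency and necessity of (W) are proved in Sections 4 and 5. Sections 6 and 7 evaluate the criterion for particular sets.

**2. Preliminaries.** Let $\mathcal H$ be the space of homogeneous harmonic polynomials of degree two on $\mathbb R^d$, with the inner product of $L^2(\partial B(0,1))$. The first lemma belongs to the projection method of Andersson, Lindgren, and Shahgholian [1], in the form given in [14, Section 2] and also used in [10].

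**LEMMA 2.1** [14]. *Suppose that $|x|+|\Delta x|\le M$ on $B(0,8r_0)$. For $0<r\le r_0$, let $Q_r$ be the orthogonal projection of $\xi\mapsto r^{-2}x(r\xi)$ onto $\mathcal H^n$. Then, with $c=c(d,n,M,r_0)$,*
$$|x(r\xi)-x(0)-r\nabla x(0)\xi-r^2Q_r(\xi)|\le cr^2,\qquad|\xi|\le2,\tag{2.1}$$
$$r\frac{d}{dr}\int_{\partial B(0,1)}Q_rH=\int_{B(0,1)}\Delta x(r\xi)H(\xi)\,d\xi,\qquad H\in\mathcal H.\tag{2.2}$$
*If $0$ is a Lebesgue point of $D^2x$, then $|D^2x(0)|\le c(1+\liminf_{r\to0}|Q_r|)$.*

**PROOF.** Let $A_r$ be the mean of $D^2x$ on $B(0,2r)$, and fix $p>d$. The interior BMO estimate bounds $D^2x(r\,\cdot)-A_r$ in $L^p(B(0,2))$. Morrey's inequality then gives (2.1) with $\frac12A_r[\xi,\xi]$ in place of $Q_r$. Since $|\operatorname{tr}A_r|\le M$, projecting onto $\mathcal H^n$ shows that these two polynomials differ by at most $c$. This proves (2.1) and the last assertion. Identity (2.2) is Green's formula. $\square$

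We repeatedly use the following observation. If $Y$ lies within distance $\varepsilon$ of a subspace of dimension less than $i$, then $b_i(Y)\le\varepsilon$. Indeed, every $i$-dimensional subspace contains a unit vector orthogonal to the given one.

Besides (1.4), we need the symmetric hull of the approximate normals at $a$:
$$E(a,\rho)=\operatorname{conv}\{\pm p:\ |p|\le1,\ p\cdot(z-a)\le\rho\text{ for all }z\in K\}.\tag{2.3}$$
It increases with $\rho$, and $E(a,s\rho)\subset sE(a,\rho)$ for $s\ge1$. The next lemma is a form of the Brøndsted–Rockafellar principle [6].

**LEMMA 2.2.** *For $a\in K$ and $\rho,\varepsilon>0$,*
$$b_i(a,\rho)\le b_i(E(a,\rho))\le\sqrt m\,b_i(a,\rho/\varepsilon)+\varepsilon.\tag{2.4}$$

**PROOF.** The first inequality follows from $Z(a,\rho)\subset E(a,\rho)$. For the second, let $p$ be as in (2.3), let $s=\rho/\varepsilon^2$, and let $z$ be the point of $K$ nearest to $a+sp$. Then $p'=p+(a-z)/s$ belongs to $N(z)$ and $|p'|\le1$. From $p'\cdot(a-z)\le0$ we obtain $|z-a|^2\le s\,p\cdot(z-a)\le s\rho$. Hence $|z-a|\le\rho/\varepsilon$ and $|p-p'|\le\varepsilon$, so $E(a,\rho)$ lies within $\varepsilon$ of $Z(a,\rho/\varepsilon)$. The latter set lies within $\sqrt m\,b_i(a,\rho/\varepsilon)$ of the span of the $i-1$ longest axes of its John ellipsoid. $\square$

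**LEMMA 2.3.** *Let $g:\mathbb R\to\mathbb R$ be convex and $\beta$-Lipschitz. There is $h\in C^{1,1}$ such that $0\le h-g\le4\beta^2$, $|h'|\le\beta$, $0\le h''\le1$, and $\{h>g\}$ has measure at most $2\beta$.*

**PROOF.** Let $h(s)-s^2/2$ be the least concave majorant of $g(s)-s^2/2$. It is at most $g(0)+\beta^2-s^2/4$ and is affine on each component of $\{h>g\}$. These components are therefore bounded, and $h''=1$ on them. At a contact point, a supporting line of $g$ also supports $h$. Thus $h$ has a local supporting line everywhere and is convex, so $0\le h''\le1$.

We have $|h'|\le\beta$ at contact points, and hence everywhere by monotonicity. The measure of $\{h>g\}$ is at most $\int h''\le2\beta$. The bound on $h-g$ follows because $h-g$ is $2\beta$-Lipschitz. $\square$

**3. Optimality conditions.** In this section, we combine the parametric approach of [9, 20] with a penalization argument of Brezis–Stampacchia type [5]. For $\lambda\ge0$, let
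$$J_i(x)=\int_\Omega\Big[\tfrac12|\nabla x|^2+f_i(t,x)-\lambda g_i(t,x)\Big]dt,\qquad U=\Big\{u\in\mathbb R^k_+:\sum_iu_i=1\Big\}.$$

**THEOREM 3.1.** *Let $d\ge1$ and let the data be admissible. Let $x$ be feasible for (P) with objective value $\lambda$, and put $y=Cx-\psi$. Then $x$ is optimal if and only if there exist $u\in U$ and $v\in L^2(\Omega;\mathbb R^m)$ such that*
$$\Delta x=F+C^Tv,\qquad v\in N(y)\ \text{a.e.},\qquad\sum_iu_iJ_i(x)=0,\tag{3.1}$$
*where $F=\sum_iu_i[\nabla_2f_i(t,x)-\lambda\nabla_2g_i(t,x)]$. In that case, $x\in W^{2,p}_{\rm loc}$ for all $p<\infty$, the functions $v$ and $\Delta x$ are locally bounded, and $F$ is locally Lipschitz.*

**PROOF.** If (3.1) holds, then for every feasible $\tilde x$, convexity gives
$$\sum_iu_iJ_i(\tilde x)\ge-\int_\Omega v\cdot C(\tilde x-x)\,dt\ge0.$$
Hence some ratio at $\tilde x$ is at least $\lambda$, and $x$ is optimal.

Conversely, let $x$ be optimal. The convex functionals $J_i$ have a nonnegative maximum at every feasible point, and $J_i(x)\le0$. Separation in $\mathbb R^k$ gives $u\in U$ such that $x$ minimizes $\sum u_iJ_i$ over the feasible set, with value zero. Consequently, $x$ is the unique feasible minimizer of $J(\tilde x)=\int[\frac12|\nabla\tilde x|^2+F\cdot\tilde x]$.

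Let $x_\varepsilon$ minimize $J(\tilde x)+(2\varepsilon)^{-1}\int\operatorname{dist}(C\tilde x-\psi,K)^2$ over $x+W^{1,2}_0$. These functions are bounded in $W^{1,2}$ and, by uniqueness, converge to $x$ in $L^2$. Put $y_\varepsilon=Cx_\varepsilon-\psi$ and $v_\varepsilon=(y_\varepsilon-\pi_Ky_\varepsilon)/\varepsilon$, where $\pi_K$ is the nearest-point map. Then $\Delta x_\varepsilon=F+C^Tv_\varepsilon$ and
$$\Delta y_\varepsilon=CC^Tv_\varepsilon+e_\varepsilon,\qquad e_\varepsilon=CF+2\sum_\alpha\partial_\alpha C\,\partial_\alpha x_\varepsilon+(\Delta C)x_\varepsilon-\Delta\psi.\tag{3.2}$$

The map $I-\pi_K$ is Lipschitz and monotone, and $|v_\varepsilon|\le|y_\varepsilon-y|/\varepsilon$. Therefore $v_\varepsilon\in W_0^{1,2}$ and $\nabla y_\varepsilon\cdot\nabla v_\varepsilon\ge0$. Testing (3.2) with $v_\varepsilon$ gives $c_0^2\|v_\varepsilon\|_2\le\|e_\varepsilon\|_2$. A subsequence of $v_\varepsilon$ thus converges weakly in $L^2$ to some $v$. Passing to the limit in the equation and in $v_\varepsilon\cdot(z-y_\varepsilon)\le0$, $z\in K$, yields (3.1). Also, (3.2) holds without the subscripts.

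Now $y\in W^{2,2}_{\rm loc}$. The mean $y_r(t)$ of $y$ over $B(t,r)$ lies in $K$, and $(y_r-y)/r^2\to\Delta y/(2d+4)$ in $L^2_{\rm loc}$. Hence $v\cdot\Delta y\le0$ a.e., and (3.2) gives $c_0^2|v|\le|e|$. It follows that
$$|v|+|\Delta x|\le c(1+|x|+|\nabla x|).$$
Iterating the interior $L^p$ estimates and the Sobolev embedding proves the remaining assertions. $\square$

**4. Sufficiency of the criterion.** We will see that the quadratic parts $Q_r$ of a solution change essentially only along approximate normals, while their scalar products with these normals stay bounded. The next lemma estimates sequences with these two properties. It is related in spirit to the perceptron boundedness theorem [3], which concerns finitely many directions.

**LEMMA 4.1.** *Let $Y_0\supset\dots\supset Y_J$ be symmetric compact convex subsets of $\mathbb R^n$. Suppose that $q_j-q_{j-1}\in Y_j$ for $1\le j\le J$, and that $|p\cdot q_j|\le A$ for $p\in Y_j$, $0\le j\le J$. Then, for every $\delta>0$,*
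$$|q_J-q_0|\le\frac{6n(n+1)A}{\delta}+2\sqrt n\sum_{j=1}^J\ \sum_{i:\,b_i(Y_j)\le\delta}b_i(Y_j).\tag{4.1}$$

**PROOF.** We build a list of mutually orthogonal vectors of length $\delta$ by running through $j=J,J-1,\dots,1$. At stage $j$, we add vectors from $Y_j$ for as long as possible. Let $U_j$ be the span of the list after this stage. All its vectors lie in $Y_j$, and
$$\varepsilon_j=\max\{|p|:p\in Y_j\cap U_j^\perp\}<\delta.$$
Suppose that $\varepsilon_j>0$, and put $i=\dim U_j+1$. Every $i$-dimensional subspace meets $U_j^\perp$ nontrivially, and $Y_j$ contains $i$ orthogonal vectors of length $\varepsilon_j$. Hence
$$b_i(Y_j)\le\varepsilon_j\le\sqrt n\,b_i(Y_j).\tag{4.2}$$
In particular, this width occurs in the sum in (4.1).

The indices split into at most $n+1$ intervals $j'<j\le j''$ on which $U_j$ is constant. Fix one, and let $\Pi$ be the orthogonal projection onto $U_j$. Each vector $p$ of the corresponding list satisfies $|p\cdot q_j|\le A$ for $j'\le j\le j''$. Thus $|\Pi(q_{j''}-q_{j'})|\le2nA/\delta$.

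On this interval $\varepsilon_j$ is nonincreasing. Divide it into maximal blocks on which either $\varepsilon_j=0$ or $2^{-l-1}\delta\le\varepsilon_j<2^{-l}\delta$ for a fixed $l\ge0$. Consider a block of $T$ indices, the first of which is $j$, and let $D$ be the total increment of $q$ over it. Then $D\in TY_j$. Summing over the list, we also have
$$\Pi D=\delta^{-2}\sum_p(p\cdot D)\,p\in2nA\delta^{-2}Y_j.$$
Therefore $D-\Pi D$ belongs to $(T+2nA\delta^{-2})Y_j$ and is orthogonal to $U_j$, so
$$|D-\Pi D|\le(T+2nA\delta^{-2})\,\varepsilon_j.$$
The sum of these bounds over the blocks is at most $2\sum_{j'<j\le j''}\varepsilon_j+4nA/\delta$. Adding over the intervals and using (4.2), we obtain (4.1). $\square$

**THEOREM 4.2** (sufficiency). *Let $x$ be an optimal solution of (P) with admissible data, let $y=Cx-\psi$, and let $\Omega'\Subset\Omega$. There is a constant $c$ such that, for almost every $t\in\Omega'$ and every $\delta\in(0,1)$,*
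$$|D^2x(t)|\le c\Big(\frac1\delta+\sum_{i=1}^mI_i(y(t),\delta)\Big).\tag{4.3}$$
*In particular, (W) implies $x\in C^{1,1}_{\rm loc}(\Omega)$.*

**PROOF.** By Theorem 3.1, Lemma 2.1 applies at all points of $\Omega'$ with common constants $M$ and $r_0<1$. The constants below are likewise uniform on $\Omega'$ and independent of $\delta$. Take a Lebesgue point of $D^2x$ as origin, and write $a=y(0)$ and $C_0=C(0)$. Since $x$ is locally Lipschitz and $C,\psi\in C^{1,1}$, (2.1) gives
$$y(r\xi)=a+r\nabla y(0)\xi+r^2C_0Q_r(\xi)+O(r^2),\qquad|\xi|\le2.\tag{4.4}$$
An element of $\mathcal H$ that is at most $c$ on the unit sphere is at least $-(d-1)c$ there, because its trace vanishes. We use this twice.

First, let $p$ be as in (2.3) with $\rho=r^2$. Then $p\cdot[y(r\xi)+y(-r\xi)-2a]\le2r^2$, so (4.4) bounds $p\cdot C_0Q_r$ from above on the unit sphere. Hence
$$|p\cdot C_0Q_r|\le c\qquad\text{for all }p\in E(a,r^2).\tag{4.5}$$

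Second, let $|\xi|\le1$ and $p\in N(y(r\xi))$ with $|p|\le1$. The second differences of $p\cdot y$ centered at $r\xi$ are nonpositive, so again $|p\cdot C_0Q_r|\le c$. Consequently,
$$p\cdot[y(r\xi)-a]=p\cdot[y(2r\xi)-y(r\xi)]-p\cdot[y(2r\xi)-2y(r\xi)+y(0)]\le cr^2.$$
Thus $p\cdot(z-a)\le cr^2$ for all $z\in K$. Since $v$ is locally bounded,
$$v(r\xi)\in cE(a,r^2)\qquad\text{for almost every }|\xi|\le1.\tag{4.6}$$

Fix a unit vector $H\in\mathcal H$, and put $q(r)=\int_{\partial B(0,1)}Q_rH$. As $F$ and $C$ are locally Lipschitz and $H$ has mean zero, (2.2) and (3.1) give
$$rq'(r)=C_0^T\int_{B(0,1)}v(r\xi)H(\xi)\,d\xi+O(r).$$
Let $r_j=2^{-j}r_0$ and $E_j=E(a,r_j^2)$. By (4.6) and $E_{j-1}\subset4E_j$, there is a constant $c'$ such that
$$q(r_j)-q(r_{j-1})\in Y_j+e_j,\qquad Y_j=c'C_0^TE_j,\qquad|e_j|\le c2^{-j}.$$
By (4.5), the vectors $q_j=q(r_j)-\sum_{l\le j}e_l$ satisfy the hypotheses of Lemma 4.1 with $A\le c$. Also $|q_0|\le c$.

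By (a), $b_i(Y_j)$ is comparable to $b_i(E_j)$ for $i\le m$, and it vanishes for $i>m$. Apply Lemma 4.1 with a small fixed multiple of $\delta$, and let $H$ run through an orthonormal basis. We obtain
$$\sup_J|Q_{r_J}|\le c\Big(\frac1\delta+\sum_{i=1}^m\ \sum_{j:\,b_i(E_j)\le\delta}b_i(E_j)\Big).\tag{4.7}$$

Fix $i$, let $j_0$ be the first index in the inner sum if there is one, and put $\rho=r_{j_0}^2$. Lemma 2.2 gives $b_i(a,\rho)\le\delta$ and, with $\varepsilon=2^{-l}$,
$$\sum_{l\ge0}b_i(E_{j_0+l})\le\sum_{l\ge0}\big[\sqrt m\,b_i(a,2^{-l}\rho)+2^{-l}\big]\le\sqrt m\Big(1+\frac{I_i(a,\delta)}{\log2}\Big)+2.$$
Now (4.3) follows from (4.7) and Lemma 2.1. The last assertion follows because $y(\Omega')$ is bounded. $\square$

**5. Necessity of the criterion.** Throughout this section, we assume that (W) fails for a bounded set $S$. We construct a map $y:\mathbb R^2\to K$ and a bounded multiplier $v\in N(y)$ whose potential
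$$x=(2\pi)^{-1}\log|\cdot|*v$$
has unbounded second derivatives, although those of $\psi=x-y$ are bounded. The multiplier is placed on a sequence of annuli. Its effects cancel in the directions of large width and accumulate in a direction of small width.

Since $I_i$ is nondecreasing in $\delta$, there is an index $i$ with $\sup_SI_i(\cdot,\delta)=\infty$ for every $\delta>0$. Let $\nu+1$ be the least such index. As $b_1(a,\rho)\in\{0,1\}$, we have $\nu\ge1$. Fix $\delta_0>0$ with $\sup_SI_\nu(\cdot,\delta_0)<\infty$. Choose $a_j\in S$ with $I_{\nu+1}(a_j,1/j)\ge j$, and pass to a subsequence converging to a point $a_*$.

The radii with $b_\nu(a_j,\rho)\le\delta_0$ make a bounded contribution to $I_{\nu+1}(a_j,1/j)$, and so do those with $\rho\ge1/j$. Hence, for large $j$, there are $0<\rho_j'<\rho_j''<1/j$ such that
$$b_\nu(a_j,\rho_j')>\delta_0,\qquad b_{\nu+1}(a_j,\rho_j'')\le\frac1j,\qquad\int_{\rho_j'}^{\rho_j''}b_{\nu+1}(a_j,\rho)\frac{d\rho}\rho\to\infty.\tag{5.1}$$
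In particular, $B(a_j,\rho_j')$ meets $\partial K$, and $a_*\in\partial K$.

Near $a_*$, the set $K$ is a Lipschitz epigraph. It therefore coincides there with $\{\phi\le0\}$, where $\phi:\mathbb R^m\to\mathbb R$ is convex and $\Lambda$-Lipschitz and satisfies
$$\phi(z+s\omega)=\phi(z)-s\qquad(s\in\mathbb R)$$
for a unit vector $\omega$. Until the last step, we replace $K$ by $\{\phi\le0\}$. The subdifferential $\partial\phi$ is invariant under translation along $\omega$, and its elements have lengths in $[1,\Lambda]$. If $\phi(z)=0$, then $\partial\phi(z)$ generates $N(z)$.

**LEMMA 5.1.** *There is $c_1$ with the following property. For every $\sigma\in(0,1)$ there exist $a\in B(a_*,\sigma)$ with $\phi(a)=0$, radii $0<\rho'<\rho''\le\sigma$, and $p_1,\dots,p_\nu\in\partial\phi(B(a,\rho'))$ such that*
$$\max_i|\gamma_i|\le c_1\Big|\sum_i\gamma_ip_i\Big|\quad(\gamma\in\mathbb R^\nu),\qquad\varepsilon(\rho'')\le\sigma,\qquad\int_{\rho'}^{\rho''}\varepsilon(\rho)\frac{d\rho}\rho\ge\frac1\sigma.\tag{5.2}$$
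*Here $V=\operatorname{span}\{p_1,\dots,p_\nu\}$, $P$ is the orthogonal projection onto $V^\perp$, and*
$$\varepsilon(\rho)=\max\{|Pp|:p\in\partial\phi(B(a,\rho))\}.$$

**PROOF.** Take $j$ large, and put $a=a_j+\phi(a_j)\omega$, $\rho'=\rho_j'$, and $\rho''=\rho_j''/(3\Lambda)$. By (5.1), $\rho'<\rho''$ and $|\phi(a_j)|\le\Lambda\rho'$. Balls of equal radius about $a$ and $a_j$ have the same image under $\partial\phi$.

Since $b_\nu(a_j,\rho')>\delta_0$, we can choose $p_1,\dots,p_\nu$ successively, each at distance at least $\delta_0$ from the span of its predecessors. This gives the first inequality in (5.2). The set $Z(a_j,\rho)$ lies within $\varepsilon(\rho)$ of $V$, so $b_{\nu+1}(a_j,\rho)\le\varepsilon(\rho)$. This gives the third inequality.

If $z\in B(a_j,\rho'')$, the boundary point $z+\phi(z)\omega$ lies in $B(a_j,\rho_j'')$. Hence $Z(a_j,\rho_j'')$ contains $p/\Lambda$ for every $p\in\partial\phi(B(a,\rho''))$, including the $p_i$. It therefore contains fixed multiples of the unit ball of $V$ and of each $Pp$. Thus $\varepsilon(\rho'')\le c\,b_{\nu+1}(a_j,\rho_j'')\le c/j$. $\square$

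We retain this notation. The subgradient inequality shows that
$$|\phi(z+q)-\phi(z)|\le\varepsilon(\rho)|q|\qquad\text{if }q\in V^\perp\text{ and }z,z+q\in B(a,\rho).\tag{5.3}$$
Set
$$\eta=\frac1{4m(1+2\nu c_1\Lambda)},\qquad L=2+\frac3\eta,\qquad\Gamma=4\Lambda(L+2),$$
and, for $t\in\mathbb R^2$, put $H(t)=t_1t_2$ and $A_r=\{r/2<|t|<r\}$.

Fix smooth radial functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ and compact support in $A_1$, such that $\chi_1\not\equiv0$ and $\chi_{i+1}=1$ on the support of $\chi_i$. The image of the measure $\pi^{-1}|t|^{-4}\chi_1\,dt$ under $H$ has a continuous density $\mu$, and $\mu(0)>0$.

Given $R\ge2$, choose $\ell\in(0,1/R]$ such that $\mu\ge\mu(0)/2$ on $[-2\ell,2\ell]$, and require $\sigma\le\eta\ell/(2R)$. *In the rest of this section, the constants $c$ and those implied by $O(1)$ are independent of $R$, $\ell$, and $\sigma$.*

The next lemma gives the construction on one annulus.

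**LEMMA 5.2.** *Let $0<r^2\le\rho''/(3RL)$, let $q\in V^\perp$ with $|q|\le R$, and let $p\in\partial\phi(B(a,r^2))$. There is a vector $\bar p$ satisfying*
$$|\bar p|\le\Lambda,\qquad|\bar p-p|\le2\Lambda\eta,\qquad|P(\bar p-p)|\le2\eta\,\varepsilon(Lr^2),\tag{5.4}$$
*with the following property. For every $\gamma\in\mathbb R$ there are $w\in C^{1,1}$ and $v\in L^\infty$, compactly supported in $A_r$, such that $|D^2w|\le c$, $|v|\le c|\gamma|$, and*
$$y=a+qH+\Gamma|t|^2\omega+w\in K,\qquad v\in N(y)\qquad\text{on }A_r.\tag{5.5}$$
*The potential $X$ of $v$ is of class $C^{1,1}$ and satisfies*
$$|D^2(X-\gamma\ell^2\bar pH)|\le c|\gamma|\frac{|t|}r\quad(|t|\le r),\qquad|D^2X|\le c|\gamma|\frac{r^2}{|t|^2}\quad(|t|\ge r).\tag{5.6}$$

**PROOF.** Replace $t$ by $t/r$ and $\phi(z)$ by $r^{-2}\phi(a+r^2z)$. This preserves subgradients and the asserted bounds, so we may assume $r=1$ and $a=0$. Write $\varepsilon=\varepsilon(L)$, and let $p\in\partial\phi(z_0)$ with $|z_0|\le1$.

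We first find a segment parallel to $q$ on which the mean subgradient is close to $p$. By (5.3), the convex function
$$\bar\phi(z)=\frac1\ell\int_0^\ell\phi(z+sq)\,ds$$
differs from $\phi$ by at most $\varepsilon$ on $B(0,L-1)$. Minimize $\bar\phi(z)-p\cdot z+\eta\varepsilon|z-z_0|$ over $B(z_0,3/\eta)$. Its boundary values exceed its value at $z_0$ by at least $\varepsilon$, so it has an interior minimizer $z$. Subdifferentiation under the integral sign [15, Section 8.3] gives a measurable selection $p(s)\in\partial\phi(z+sq)$ with
$$\Big|\frac1\ell\int_0^\ell p(s)\,ds-p\Big|\le\eta\varepsilon.\tag{5.7}$$

By (5.2) and (5.3), $g(s)=\phi(z+sq)$ is $\sigma R$-Lipschitz on $[-2,2]$. Extend it from this interval to a convex function on $\mathbb R$ with the same Lipschitz constant, and let $h$ be given by Lemma 2.3. The set $G=\{s\in[0,\ell]:h(s)=g(s)\}$ has measure at least $\ell-2\sigma R\ge(1-\eta)\ell$. Put
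$$\bar p=\frac1\ell\int_Gp(s)\,ds.$$
Since $|p(s)|\le\Lambda$ and $|Pp(s)|\le\varepsilon$, (5.7) implies (5.4).

Now let $\tau_0=-2\ell$ if $\gamma\ge0$, and $\tau_0=\ell$ otherwise. Define
$$w=\chi_3\,(z-\tau_0q)+\chi_2\big[h(H-\tau_0)-\Gamma|t|^2\big]\omega,\qquad v=\chi_1\,\alpha(H),$$
where
$$\alpha(\tau)=\frac{|\gamma|\,\ell}{|\tau|\,\mu(\tau)}\,p(\tau-\tau_0)\quad\text{for }\tau\in\tau_0+G,$$
and $\alpha=0$ elsewhere. We have $|z-\tau_0q|\le L+1$, and $h,h',h''$ are bounded by $c$ on $[-2,2]$. Hence $|D^2w|\le c$. Since $\ell\le|\tau|\le2\ell$ on $\tau_0+G$, we also have $|\alpha|\le c|\gamma|$.

To check (5.5), put $y^0=qH+\chi_3(z-\tau_0q)$. Then
$$\phi(y)=\chi_2\big[\phi(y^0)-h(H-\tau_0)\big]+(1-\chi_2)\big[\phi(y^0)-\Gamma|t|^2\big].$$
On $A_1$ we have $\phi(y^0)\le\sigma R+\Lambda(L+1)\le\Gamma|t|^2$. On the support of $\chi_2$ we have $y^0=z+(H-\tau_0)q$, so $\phi(y^0)=g(H-\tau_0)$. Thus $\phi(y)\le0$. Wherever $v\ne0$, we have $\phi(y)=0$ and $p(H-\tau_0)\in\partial\phi(y)$. This proves (5.5).

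It remains to estimate $X$. Let $\Theta''=\alpha$ with $\Theta(0)=\Theta'(0)=0$. The function $\chi_1|t|^{-2}\Theta(H)$ has compact support and $C^{1,1}$ norm at most $c|\gamma|$. Since $\Delta H=0$ and $|\nabla H|^2=|t|^2$, its Laplacian differs from $v$ by a compactly supported function of Lipschitz norm at most $c|\gamma|$. The Schauder estimate for the potential of this difference gives $|D^2X|\le c|\gamma|$. The decay of the kernel now yields the second bound in (5.6).

On $|t|<1/2$, the function $X$ is harmonic and symmetric in $t_1,t_2$. Hence $\partial_1^2X(0)=\partial_2^2X(0)=0$, while
$$\partial_1\partial_2X(0)=-\frac1\pi\int\frac{H}{|t|^4}\,v\,dt=-\int\tau\mu(\tau)\alpha(\tau)\,d\tau=\gamma\ell^2\bar p.$$
The first bound in (5.6) follows from the bound on $D^2X$ and interior estimates for harmonic functions. $\square$

**LEMMA 5.3.** *For every $R\ge2$ and all sufficiently small $\sigma$, there are a map $y:\mathbb R^2\to K$ of class $C^{1,1}_{\rm loc}$ and a function $v\in N(y)$ with $|v|\le c$, whose potential $X$ is of class $C^{1,1}$, such that:*

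(i) *$|D^2(X-y)|\le c$ on $\mathbb R^2$;*

(ii) *$y=a+\Gamma|t|^2\omega$, $v=0$, and $|D^2X|\le c\sigma/|t|^2$ for $|t|^2\ge\sigma$;*

(iii) *$|y-a|\le c\sigma$ for $|t|^2\le\sigma$, and $|\partial_1\partial_2y|\ge R-1$ near the origin.*

**PROOF.** Put $\rho_0=\rho''/(3R)$, $\rho_l=4^{-\nu-2}\rho_{l-1}/L$, and $\varepsilon_l=\varepsilon(\rho_l)$. Let $J$ be the last index with $\rho_J\ge\rho'$. By (5.2) and the monotonicity of $\varepsilon$, this index exists for small $\sigma$, and
$$\Sigma=\sum_{l=1}^J\varepsilon_l\to\infty\qquad\text{as }\sigma\to0\text{ with }R\text{ fixed}.$$
Choose $p^l\in\partial\phi(B(a,\rho_l))$ with $|Pp^l|=\varepsilon_l$. Some coordinate vector $e$ satisfies $\sum_l|e\cdot Pp^l|\ge\Sigma/m$.

Starting with $q_0=0$, suppose that $l\le J$ and that $q_{l-1}\in V^\perp$ has length less than $R-1$. Let $r_{l,i}^2=4^{-i}\rho_{l-1}/L$. For $i=0,\dots,\nu$, apply Lemma 5.2 with $r=r_{l,i}$, $q=q_{l-1}$, and $p=p_i$, where $p_0=p^l$. This is allowed because $\rho'\le\rho_l\le r_{l,i}^2\le\rho_0/L$. We obtain vectors $\bar p_0,\dots,\bar p_\nu$.

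By (5.4) and the choice of $\eta$, the vectors $(I-P)\bar p_i$, $1\le i\le\nu$, satisfy the first inequality of (5.2) with $2c_1$ in place of $c_1$. In particular, they form a basis of $V$. Choose $\gamma_0=\pm1$ so that $\gamma_0\,e\cdot Pp^l\ge0$. There are then $\gamma_1,\dots,\gamma_\nu$ with $|\gamma_i|\le2c_1\Lambda$ and $\sum_{i=0}^\nu\gamma_i\bar p_i\in V^\perp$. Put
$$q_l=q_{l-1}+\ell^2\sum_{i=0}^\nu\gamma_i\bar p_i,$$
and let $w_{l,i},v_{l,i}$ be the functions of Lemma 5.2 for $\gamma=\gamma_i$. Since $Pp_i=0$ for $i\ge1$, (5.4) gives
$$|q_l-q_{l-1}-\ell^2\gamma_0Pp^l|\le2\eta(1+2\nu c_1\Lambda)\ell^2\varepsilon_{l-1}=\frac{\ell^2\varepsilon_{l-1}}{2m}.\tag{5.8}$$
In particular, $|q_l-q_{l-1}|\le1$, so $|q_l|\le R$.

We stop as soon as $|q_l|\ge R-1$. For small $\sigma$, this happens at some $l_*\le J$. Otherwise, summing (5.8) would give $e\cdot q_J\ge\ell^2(\Sigma-1)/(2m)$, which exceeds $R$ for small $\sigma$ because $\ell$ depends only on $R$.

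Define a smooth radial function $q(t)$ as follows. It equals $0$ for $|t|^2\ge\rho_0$ and $q_{l_*}$ for $|t|^2\le\rho_{l_*}$. For $1\le l\le l_*$, it equals $q_{l-1}$ when $4\rho_l\le|t|^2\le\rho_{l-1}$, and passes from $q_{l-1}$ to $q_l$ by convex combinations on $\rho_l<|t|^2<4\rho_l$. We can arrange that $|t||\nabla q|+|t|^2|D^2q|\le c$. The annuli $A_{r_{l,i}}$, $0\le i\le\nu$, are pairwise disjoint, and $q(t)=q_{l-1}$ on each of them. Set
$$y=a+q(t)H+\Gamma|t|^2\omega+\sum_{l,i}w_{l,i},\qquad v=\sum_{l,i}v_{l,i}.$$

On these annuli, (5.5) applies. Elsewhere $v=0$ and, since $|q(t)H|\le R\rho_0\le\rho''$, (5.3) gives $\phi(y)\le\sigma R|H|-\Gamma|t|^2\le0$. Thus $y\in K$ and $v\in N(y)$ throughout.

The radii $r_{l,i}$ decrease at least geometrically, so the errors in (5.6) have a bounded sum. The sum of the vectors $\gamma_i\ell^2\bar p_i$ over all annuli with $r_{l,i}\ge|t|$ differs from $q(t)$ by at most $c$. Therefore
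$$D^2X=q(t)\,D^2H+O(1),\qquad D^2y=q(t)\,D^2H+O(1),$$
which proves (i). Statements (ii) and (iii) follow from the definition of $y$, from (5.6), and from $R\rho_0\le\sigma$. $\square$

**THEOREM 5.4** (necessity). *Let $d\ge2$ and suppose that $K$ fails (W). For every nonempty bounded open $\Omega\subset\mathbb R^d$, there are $\psi\in W^{2,\infty}(\Omega;\mathbb R^m)$ and $x^0$ such that the optimal solution of (P1) does not belong to $C^{1,1}_{\rm loc}(\Omega)$.*

**PROOF.** We may assume that $0\in\Omega$. Put $t^j=(4^{-j},0)$ and $s_j=4^{-j-1}$. The planar discs $B(t^j,2s_j)$ are pairwise disjoint. Let $\zeta_j$ be rescaled copies of one smooth cutoff with values in $[0,1]$, supported in these discs and equal to $1$ on $B(t^j,s_j)$.

Let $y_j,v_j,X_j$ be given by Lemma 5.3 with $R=j$ and $\sigma\le2^{-j}s_j^2$, and translate them so that they are centered at $t^j$. Define
$$y=a_*+\sum_{j\ge j_0}\zeta_j(y_j-a_*),\qquad v=\sum_{j\ge j_0}v_j.$$
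By convexity, $y\in K$. Since $\zeta_j=1$ on the support of $v_j$, we have $v\in N(y)$. On the $j$th disc, $|y-a_*|\le cs_j^2$. For large $j_0$, both inclusions therefore hold for the original set $K$.

The function $v$ is bounded and compactly supported. Let $x=\sum X_j$ be its potential, and put $\psi=x-y$. Outside $B(t^j,s_j)$, Lemma 5.3(ii) gives $|D^2X_j|\le c2^{-j}$. Inside that disc, $y=y_j$ and $|D^2(X_j-y)|\le c$. Outside all the discs $B(t^j,s_j)$, the explicit form of $y_j$ in Lemma 5.3(ii) gives $|D^2y|\le c$.

Hence $\psi$ has bounded second derivatives on $\mathbb R^2\setminus\{0\}$. Being continuous, it is of class $C^{1,1}$ across the origin as well. On the other hand, $|D^2y|\ge j-1$ near $t^j$. Thus $D^2x$ is not essentially bounded in any neighborhood of the origin.

If $d>2$, extend all these functions independently of $t_3,\dots,t_d$. Then $x-\psi\in K$ and $\Delta x=v\in N(x-\psi)$. By Theorem 3.1, $x$ is optimal for (P1) with $x^0=x$. $\square$

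Since (P1) is a special case of (P), Theorems 4.2 and 5.4 prove Theorem 1.1.

**6. Some particular constraint sets.** In this section, we translate (W) into more familiar terms. By Theorem 1.1, each result is a regularity statement for (P) when $d\ge2$.

**COROLLARY 6.1.** *Every polyhedron satisfies (W). On the other hand, (W) fails if the widths $b_i(a,0)$ take arbitrarily small positive values on a bounded subset of $K$.*

**PROOF.** A polyhedron has only finitely many sets $Z(a,\rho)$, so all the integrals (1.5) vanish for small $\delta$. For general $K$, compactness and the closedness of the graph of $N$ give $b_i(a,\rho)\to b_i(a,0)$ as $\rho\to0$. Hence $I_i(a,\delta)=\infty$ whenever $0<b_i(a,0)<\delta$. $\square$

For the rest of this section, let $K$ be compact. Let $\theta(a,\rho)$ be the diameter of the set of unit normals at points of $K\cap B(a,\rho)$, with $\theta=0$ if there are none. Since $K$ has interior points, for small $\rho$ any two of these normals are uniformly far from being opposite. Consequently, for $\rho$ below a threshold depending only on $K$,
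$$c^{-1}\theta(a,\rho)\le b_2(a,\rho)\le\theta(a,\rho).\tag{6.1}$$

**COROLLARY 6.2.** *A convex body with $C^1$ boundary satisfies (W) if and only if*
$$\sup_{a\in K}\int_0^1\theta(a,\rho)\frac{d\rho}\rho<\infty.$$

**PROOF.** Here $\theta(a,\rho)\to0$ uniformly as $\rho\to0$. Apply (6.1) and $b_i\le b_2$ for $i\ge2$. $\square$

For a planar body, let $\kappa$ be the curvature measure, so that $\kappa(A)$ is the length of the set of unit normals at points of $A$. Its atoms are the corners of $K$. Let $D(a)$ be the smaller of $1$ and the distance from $a$ to the set of corners.

**COROLLARY 6.3.** *A planar convex body satisfies (W) if and only if it has finitely many corners and*
$$\sup_{a\in K}\int\log^+\frac{D(a)}{|z-a|}\,d\kappa(z)<\infty.\tag{6.2}$$

**PROOF.** Infinitely many corners would have exterior angles tending to zero, which Corollary 6.1 excludes. Suppose that there are finitely many. For small $\delta$, the domain of integration in $I_2(a,\delta)$ is contained in $(0,D(a))$. It contains $(0,c_\delta D(a))$ for some $c_\delta>0$, because the nonatomic part of $\kappa$ gives uniformly small mass to small discs. Thus (W) is equivalent to the boundedness of $\int_0^{D(a)}b_2(a,\rho)\,d\rho/\rho$.

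Any two boundary points are joined by a boundary arc of length comparable to their distance. Hence
$$c^{-1}\kappa(B(a,\rho))\le\theta(a,\rho)\le\kappa(B(a,c\rho)).$$
By (6.1), the condition is therefore equivalent to the boundedness of $\int_0^{D(a)}\kappa(B(a,\rho))\,d\rho/\rho$, which is the integral in (6.2). $\square$

**COROLLARY 6.4.** *A semialgebraic convex body satisfies (W) if and only if, for some $\delta>0$,*
$$\beta(s)=\sup\{b_i(a,s\rho):a\in K,\ 0<\rho<1,\ 1\le i\le m,\ b_i(a,\rho)\le\delta\}\to0\quad\text{as }s\to0^+.$$
*In particular, (W) is decidable for bodies defined by polynomials with rational coefficients.*

**PROOF.** If $b_i(a,\rho)\le\delta$ and $s<1$, then $b_i(a,s\rho)\log(1/s)\le I_i(a,\delta)$. This proves necessity. The theorems of Carathéodory and Tarski–Seidenberg show that $\beta$ is semialgebraic. If it tends to zero, then $\beta(s)\le cs^\alpha$ for some $\alpha>0$, and hence $I_i(a,\delta)\le c/\alpha$. The stated condition is a first-order sentence over the reals, so Tarski's decision procedure applies; see [8]. $\square$

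**7. Constraints containing square roots of quadratic forms.** We conclude with constraints of the kind considered in [20, Section 7]. Let $R_1,R_2$ be symmetric positive semidefinite matrices with $R_1+R_2$ positive definite, and let
$$K=\{z:[z^TR_1z]^{1/2}\le1,\ [z^TR_2z]^{1/2}\le1\}.\tag{7.1}$$

**THEOREM 7.1.** *Let $d\ge2$ and let $K$ be given by (7.1). The optimal solutions of (P) belong to $C^{1,1}_{\rm loc}(\Omega)$ for all admissible data if and only if $R_1-R_2$ is semidefinite or nonsingular.*

**PROOF.** Put $M=R_1-R_2$. If $M$ is semidefinite, then $K$ is an ellipsoid and Corollary 6.2 applies.

In general, $N(z)$ is generated by those vectors $R_jz$ for which $z\cdot R_jz=1$. Taking the scalar product with $z$ shows that the coefficients of a unit normal are bounded. Suppose that $M$ is nonsingular, that $\rho$ is small, and that $B(a,\rho)$ meets $\partial K$. If only one constraint is active in $K\cap B(a,\rho)$, then $b_2(a,\rho)\le c\rho$. If each is active somewhere in this set, then $a\cdot R_ja=1+O(\rho)$ and $|Ma|\ge c^{-1}$. The vectors $R_1a$ and $R_2a$ are then uniformly independent, so $b_2(a,\rho)\ge c^{-1}$, while $b_i(a,\rho)\le c\rho$ for $i\ge3$. Thus (W) holds.

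Finally, let $M$ be singular and indefinite. Choose $z_0\ne0$ with $Mz_0=0$, and $z_1$ with $z_1^TMz_1=0$ and $Mz_1\ne0$. For $s\neq0$, let $a_s\in\partial K$ be a positive multiple of $z_0+sz_1$. Both constraints are active at $a_s$. The normals $R_1a_s$ and $R_2a_s$ have scalar product $1$ with $a_s$ and differ by a nonzero vector of length $O(|s|)$. Hence $0<b_2(a_s,0)=O(|s|)$, and (W) fails by Corollary 6.1. $\square$

For example, take the norm $\max\{(z_1^2+z_3^2)^{1/2},(z_2^2+z_3^2)^{1/2}\}$ on $\mathbb R^3$. There is $\psi\in C^{1,1}$ for which a minimizer of the Dirichlet integral in two variables, subject to $\|x-\psi(t)\|\le1$, has unbounded second derivatives near an interior point.

**REFERENCES**

[1] J. Andersson, E. Lindgren, and H. Shahgholian, *Optimal regularity for the no-sign obstacle problem*, Comm. Pure Appl. Math. **66** (2013), 245–262.

[2] J. Andersson, H. Shahgholian, N. N. Uraltseva, and G. S. Weiss, *Equilibrium points of a singular cooperative system with free boundary*, Adv. Math. **280** (2015), 743–771.

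[3] H. D. Block and S. A. Levin, *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc. **26** (1970), 229–235.

[4] H. Brezis and D. Kinderlehrer, *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J. **23** (1974), 831–844.

[5] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France **96** (1968), 153–180.

[6] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.

[7] S. Chandra, B. D. Craven, and I. Husain, *Continuous programming containing arbitrary norms*, J. Austral. Math. Soc. Ser. A **39** (1985), 28–38.

[8] M. Coste, *An Introduction to Semialgebraic Geometry*, Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

[9] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci. **13** (1967), 492–498.

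[10] L. Du, X. Tang, and C. Wang, *Optimal regularity of solutions to a singular cooperative system*, arXiv:2609.13604, 2026.

[11] A. Figalli, S. Kim, and H. Shahgholian, *Constraint maps with free boundaries: the obstacle case*, Arch. Ration. Mech. Anal. **248** (2024).

[12] J. Frehse, *On the regularity of the solution of a second order variational inequality*, Boll. Un. Mat. Ital. (4) **6** (1972), 312–315.

[13] S. Hildebrandt and K.-O. Widman, *Variational inequalities for vector-valued functions*, J. Reine Angew. Math. **309** (1979), 191–220.

[14] E. Indrei, A. Minne, and L. Nurbekyan, *Regularity of solutions in semilinear elliptic theory*, Bull. Math. Sci. **7** (2017), 177–200.

[15] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[16] Y. Liu, *The sharp $C^{1,1}$ target threshold for minimizing constraint maps*, arXiv:2609.08952, 2026.

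[17] O. Savin and H. Yu, *On the multiple membranes problem*, J. Funct. Anal. **277** (2019), 1581–1602.

[18] V. Šverák and X. Yan, *Non-Lipschitz minimizers of smooth uniformly convex functionals*, Proc. Natl. Acad. Sci. USA **99** (2002), 15269–15276.

[19] N. N. Uraltseva, *Regularity of solutions of variational inequalities*, Russian Math. Surveys **42** (1987), no. 6, 191–219.

[20] G. J. Zalmai, *Duality models for some nonclassical problems in the calculus of variations*, Int. J. Math. Math. Sci. (2003).
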